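\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\Bcont}{\B_{\rm cont}}
\newcommand{\Lw}{\mathfrak{L}^{\mathtt{w}}}
\newcommand{\m}{\mathtt{m}}
\newcommand{\n}{\mathtt{n}}
\newcommand{\kt}{\mathtt{k}}
\newcommand{\dd}{\mathtt{d}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\der}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}
\newcommand{\EProof}{\hspace*{\fill}$\square$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

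\title{\Large\bf Dissipative superbehaviors: McMillan degree, NP-hardness and RLC realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An uncontrollable linear behavior may be contained in a controllable dissipative one. Karikalan, Belur and Abdulrazak proposed this embeddability as a notion of dissipativity, and found how many inputs a controllable superbehavior must have. This paper concerns the number of {\em states} that a controllable dissipative superbehavior must have, for a constant nonsingular supply rate.

We first determine the worst case exactly. If an embeddable behavior has $n$ states and its controllable part has $n_c$, then $n+n_c$ states suffice, and they suffice together with the least possible number of inputs. For all $n>n_c\geqslant 0$ we give a behavior in four variables that needs $n+n_c$ states, although its uncontrollable poles are stable and its controllable part is strictly dissipative at infinity.

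We then prove that the least number of states for a given behavior is NP-hard to compute, even within an additive error $n^{1-\delta}$, for any fixed $\delta>0$. This holds for autonomous one-port behaviors with simple stable poles and rational data written in binary. For these behaviors an error of $n/4$ is achievable in polynomial time.

The same construction shows that the least degree in scalar Nevanlinna--Pick interpolation by positive real functions with real coefficients is NP-hard to compute. So is the least number of inductors and capacitors in a passive one-port, transformers allowed, with prescribed frequency response samples.
\end{abstract}

\section{Introduction}

In network synthesis and in modeling from data, one often seeks a dissipative system that can exhibit certain prescribed trajectories and has as few energy storing elements as possible. The prescribed trajectories generate a behavior which is usually uncontrollable, while the model, being a transfer function, is controllable. The task is thus to embed an uncontrollable behavior in a small controllable dissipative one.

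Dissipativity without controllability was studied through storage functions in \cite{CWB03,PB08}, and passivity without controllability was characterized in \cite{Hug17}; see \cite{HB21} for a survey. Karikalan, Belur and Abdulrazak \cite[Theorem 3.2]{KBA11} proved that a storage function exists if the controllable part is dissipative, strictly so at infinity, and the uncontrollable poles are {\em unmixed}, meaning that $\lambda$ and $-\lambda$ are never both among them. They also proposed embeddability as a definition of dissipativity, and determined the least number of inputs of a controllable superbehavior \cite[Theorem 8.4]{KBA11}. Their notion of a smallest superbehavior does not count states. We ask how far it can be sharpened when states are counted too.

For autonomous behaviors this is a question about rational interpolation. Without dissipativity, the least degree is given by linear algebra \cite{AA86,ABKW90,AW93}. With positive realness imposed, the question goes back to Youla and Saito \cite{YS67}. For $n$ scalar conditions with a positive definite Pick matrix, the interpolants of degree less than $n$ have been completely parametrized \cite{Geo87,BGL01}, but the parametrization does not identify the least degree. Several control design problems are known to be NP-hard \cite{BT97}. We know of no earlier hardness result for this one.

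Our first main result is that an embeddable behavior with $n$ states, $n_c$ of them controllable, has a controllable dissipative superbehavior with the least possible number of inputs and at most $n+n_c$ states. The bound is attained for all $n>n_c$, even under the hypotheses of \cite[Theorem 3.2]{KBA11}. Our second main result is that, unless $\mathrm{P}=\mathrm{NP}$, the rank formula of \cite{KBA11} for the number of inputs has no efficiently computable counterpart for the number of states. The difficulty is already present for autonomous one-ports with simple unmixed poles, and it persists if an additive error $n^{1-\delta}$ is tolerated.

\section{Preliminaries}

This section collects the standard facts that we use; see \cite{PW98} for behaviors and \cite{GLR05} for indefinite forms. We write $j=\sqrt{-1}$, use $^*$ for the conjugate transpose and $\|\cdot\|$ for the Euclidean norm, and denote the complexification of a real space $\V$ by $\V_\C$. Polynomials and rational functions have real coefficients.

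\subsection{Behaviors and their integer invariants}

A behavior $\B\in\Lw$ is the set of smooth solutions $w:\R\to\R^{\mathtt w}$ of $R(\der)w=0$, where $R$ is a polynomial matrix of full row rank. Its input cardinality is $\m(\B):=\mathtt{w}-\rank R$. Its McMillan degree $\n(\B)$ is the largest degree of a maximal minor of $R$. The exponential $ve^{\lambda t}$ solves the equations exactly when $v\in\B(\lambda):=\ker R(\lambda)$. The uncontrollable poles are the finitely many $\lambda$ with $\dim\B(\lambda)>\m(\B)$, and we put
\[
\kt(\B):=\max_{\lambda\in\C}\dim\B(\lambda)-\m(\B).
\]
The behavior is controllable if and only if $\kt(\B)=0$, and if and only if it has an image representation $w=M(\der)\ell$. One can then take $M$ {\em observable}, i.e. of full column rank at every $\lambda$. The observable $M$ are the matrices whose columns form a basis of the module of polynomial vectors annihilated by $R$. For such an $M$ we have $\B(\lambda)=\im M(\lambda)$, and $\n(\B)$ is the largest degree of a maximal minor of $M$. The controllable part of a behavior $\B$ is denoted by $\Bcont$.

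If $\B\subseteq\B'$, then $\B(\lambda)\subseteq\B'(\lambda)$ for all $\lambda$. Hence every controllable $\B'\supseteq\B$ satisfies
\begin{equation}\label{eq:inputs}
\m(\B')\geqslant\m(\B)+\kt(\B).
\end{equation}
This is the lower bound of \cite[Theorem 8.4]{KBA11}.

\subsection{States}

After a permutation of the variables, $\B$ has a representation
\begin{equation}\label{eq:iso}
\der x=Ax+Bu,\qquad y=Cx+Du,\qquad w=(u,y),
\end{equation}
with $(C,A)$ observable, $\dim x=\n(\B)$ and $\dim u=\m(\B)$. We call $x$ the minimal state. The rank of $[\,A-\lambda I\ \ B\,]$ falls short of $\n(\B)$ by $\dim\B(\lambda)-\m(\B)$. In Kalman coordinates $x=(x_c,x_u)$ we have $\dim x_c=\n(\Bcont)$ and $\der x_u=A_ux_u$.

We need two further facts \cite{RW97}. First, $x(0)=0$ if and only if the function equal to $0$ for $t<0$ and to $w$ for $t\geqslant0$ solves the equations of $\B$ in the sense of distributions. Second, if $\B$ is described by equations of first order in a latent variable and of order zero in $w$, then that latent variable has at least $\n(\B)$ components.

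\subsection{Dissipativity}

Let $\Sigma$ be real, symmetric and nonsingular, with $\sigma_+$ positive eigenvalues. A controllable behavior is $\Sigma$-dissipative if $\int w^T\Sigma w\,\mathrm{d}t\geqslant0$ along its compactly supported trajectories.

\begin{prop}[See \cite{TW97,WT98}]\label{prop:dissip}
Let $\B=\im M(\der)$, with $M$ not necessarily observable, and let $x$ be the minimal state of $\B$. The following are equivalent, and they imply $\m(\B)\leqslant\sigma_+$.
\begin{enumerate}
\item $\B$ is $\Sigma$-dissipative.
\item $M(j\omega)^*\Sigma M(j\omega)\geqslant0$ for all $\omega\in\R$.
\item Some symmetric $K$ satisfies $\der(x^TKx)\leqslant w^T\Sigma w$ along $\B$.
\end{enumerate}
\end{prop}

For any behavior, controllable or not, we call $K$ as in Statement 3 a {\em storage matrix}. No sign condition is placed on it.

A rational function $Z$ is {\em positive real} if it is analytic with $\re Z\geqslant0$ in the open right half plane. We call it {\em strictly positive real} if, in the closed right half plane, $Z$ is bounded and $\re Z$ is bounded below by a positive constant.

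\subsection{Indefinite linear algebra}\label{sub:indef}

Consider a nondegenerate real symmetric bilinear form with $p$ positive squares, and a subspace $\V$ on which it is nonnegative. Then $(\V^\perp)^\perp=\V$, and $\V^\perp$ contains a positive definite subspace of dimension $p-\dim\V$. To see the latter, write $\V=\V_+\oplus\V_0$ with $\V_+$ positive definite and $\V_0=\V\cap\V^\perp$. Passing to $\V_+^\perp$ removes $\dim\V_+$ positive squares. Passing next to the orthogonal complement of the neutral space $\V_0$ removes $\dim\V_0$ more.

\section{McMillan degree of dissipative superbehaviors}

The notion of embeddability below is the one examined in \cite[Section 9]{KBA11}.

\begin{definition}
A behavior $\B\in\Lw$ is {\em embeddable} if it is contained in a controllable $\Sigma$-dissipative $\B'\in\Lw$. The least value of $\n(\B')$ over all such $\B'$ is denoted by $\dd(\B)$.
\end{definition}

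\begin{problem}
Find the largest value that $\dd(\B)$ can take for given $\n(\B)$ and $\n(\Bcont)$, and decide whether $\dd(\B)$ can be computed efficiently.
\end{problem}

For the second question we use one-ports. Here $w_1$ is the current, $w_2$ is the voltage and the supply rate is $w_1w_2$. A {\em data set} consists of $n\geqslant1$ pairs $(\lambda_i,z_i)\in\C^2$, closed under conjugation, with distinct {\em nodes} $\lambda_i$. All real and imaginary parts are rational and written in binary. The {\em behavior of the data set} is spanned by the real and imaginary parts of the trajectories $(1,z_i)e^{\lambda_it}$. It is autonomous, has McMillan degree $n$, and has the simple poles $\lambda_i$. Lagrange interpolation gives a kernel representation of it in polynomial time.

An {\em interpolant} is a rational function $Z$ with $Z(\lambda_i)=z_i$ for all $i$. Since $\sigma_+=1$, a controllable dissipative superbehavior has an observable image representation with a single column $M=(M_1,M_2)^T$, and $M_2/M_1$ is an interpolant. Thus $\dd(\B)$ is the least degree of an interpolant with $\re Z(j\omega)\geqslant0$ wherever $Z(j\omega)$ is finite.

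\subsection{McMillan degree of dissipative superbehaviors: main results}

\begin{theorem}\label{thm:bound}
\begin{enumerate}
\item Every embeddable $\B\in\Lw$ is contained in a controllable $\Sigma$-dissipative $\B'$ with
\[
\m(\B')=\m(\B)+\kt(\B)\qquad\text{and}\qquad\n(\B')\leqslant\n(\B)+\n(\Bcont).
\]
\item Let $\Sigma$ have two positive and two negative eigenvalues. For all integers $n>n_c\geqslant0$ there is an embeddable $\B\in\mathfrak{L}^4$ with $\n(\B)=n$, $\n(\Bcont)=n_c$ and
\[
\dd(\B)=n+n_c.
\]
Its uncontrollable poles are simple, real and negative, and $\Bcont$ is strictly dissipative at infinity in the sense of \cite{KBA11}.
\end{enumerate}
\end{theorem}

So, once an embedding exists, dissipativity costs no inputs beyond \eqref{eq:inputs}, but it can raise the number of states from $n$ to $2n-1$.

The second result uses the NP-complete problem {\sc Partition} \cite{GJ79}. An instance is a list of positive integers $c_1,\dots,c_N$, with $N\geqslant2$. It is {\em solvable} if $\sum_i\sigma_ic_i=0$ for some signs $\sigma_i=\pm1$.

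\begin{theorem}\label{thm:hard}
Fix $0<\delta<1$, and let $\Omega$ be the open left half plane, the imaginary axis or the open right half plane. From an instance of {\sc Partition} one can compute in polynomial time an integer $d$ and a data set with $n$ nodes in $\Omega$, with behavior $\B$, such that the following hold.
\begin{enumerate}
\item There is a positive real interpolant. In particular, $\B$ is embeddable.
\item If the instance is solvable, there is a strictly positive real interpolant of degree at most $d$. In particular, $\dd(\B)\leqslant d$.
\item If the instance is not solvable, then $\dd(\B)>d+2n^{1-\delta}$.
\end{enumerate}
Consequently it is NP-hard to compute $\dd(\B)$ for these behaviors, even within an additive error $n^{1-\delta}$.
\end{theorem}

When $\Omega$ is a half plane the poles are unmixed, and strictness at infinity is vacuous because $\B$ has no inputs. The hard instances then satisfy all hypotheses of \cite[Theorem 3.2]{KBA11}.

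\medskip
\noindent{\bf Remark:} The exponent in Theorem \ref{thm:hard} cannot be raised to $1$. Let $\B$ be the behavior of a data set, and suppose it is embeddable. Then $\dd(\B)\leqslant n$ by Theorem \ref{thm:bound}. There is at most one interpolant of degree less than $n/2$, and it is found by solving the linear equations $M_2(\lambda_i)=z_iM_1(\lambda_i)$; see \cite{AA86}. Sturm's theorem decides whether its real part is nonnegative on the axis. If it exists and passes this test, its degree is $\dd(\B)$. Otherwise $n/2\leqslant\dd(\B)\leqslant n$. Thus $\dd(\B)$ can be estimated in polynomial time within an additive error $n/4$, and also within a factor $2$.
\medskip

Two lemmas prepare the proof of Theorem \ref{thm:bound}. The first supplies a storage matrix with a small kernel. Its proof uses a known fact from inertia theory (compare \cite{CS63}), which we verify for real matrices.

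\begin{lemma}\label{lem:storage}
An embeddable $\B$ satisfies $\m(\B)+\kt(\B)\leqslant\sigma_+$ and has a storage matrix $K$ with $\dim\ker K\leqslant\n(\Bcont)$.
\end{lemma}

\noindent{\bf Proof:}
Let $\B''\supseteq\B$ be controllable and dissipative, with minimal state $x''$ and storage matrix $K''$. The inequality follows from \eqref{eq:inputs} and Proposition \ref{prop:dissip}. The equations of $\B''$ are polynomial combinations of those of $\B$. By the concatenation property, $x(0)=0$ therefore implies $x''(0)=0$ along $\B$. Hence $x''=Jx$ along $\B$ for a constant matrix $J$, and $K_0:=J^TK''J$ is a storage matrix of $\B$.

We claim that some nondegenerate quadratic form $x_u^TSx_u$ is nonincreasing along $\der x_u=A_ux_u$. It suffices to treat one real Jordan block. For eigenvalues off the imaginary axis, use the Lyapunov equation. Otherwise the block reads
\[
\der x_i=j\omega x_i+x_{i+1}\quad(0\leqslant i<r),\qquad x_r=0,
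\]
with the $x_i$ real if $\omega=0$ and complex if $\omega\neq0$. Put $e_i:=(-1)^{\min(i,\,r-1-i)}$. The form $V:=\sum_{i=0}^{r-1}e_i\re(\bar x_ix_{r-1-i})$ is nondegenerate, and
\[
\der V=\sum_{i=1}^{r-1}(e_{i-1}+e_i)\re(\bar x_ix_{r-i}).
\]
This is $0$ for odd $r$ and $2e_{r/2}|x_{r/2}|^2$ for even $r$. So $V$ or $-V$ proves the claim.

Now $K:=K_0+t\diag(0,S)$ is a storage matrix for every $t\geqslant0$. For large $t$ its lower right block is nonsingular, so $\rank K\geqslant\dim x_u$.
\EProof

The second lemma will make the enlarged system controllable.

\begin{lemma}\label{lem:generic}
Let $\V$ and $\U$ be subspaces of a finite dimensional real space, and let $\Lambda(\xi)=\Lambda_0-\xi\Lambda_1$ be a pencil of linear maps from that space to $\R^\nu$. Suppose that
\begin{itemize}
\item $\Lambda(\lambda)(\V+\U)_\C=\C^\nu$ for all $\lambda\in\C$,
\item $\Lambda(\lambda)\V_\C$ has codimension at most $r$ for all $\lambda$, and at most $r-1$ for all but finitely many $\lambda$.
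\end{itemize}
Then, for a dense set of $(u_1,\dots,u_r)\in\U^r$, the space $\V':=\V+\mathrm{span}(u_1,\dots,u_r)$ satisfies $\Lambda(\lambda)\V'_\C=\C^\nu$ for all $\lambda\in\C$.
\end{lemma}

\noindent{\bf Proof:}
The pairs $(\lambda,u)\in\C\times\U_\C^r$ at which surjectivity fails form an algebraic set. Fix $\lambda$, and let $c$ be the dimension of $\C^\nu/\Lambda(\lambda)\V_\C$. The space $\U_\C$ maps onto this quotient. So the fiber over $\lambda$ is the preimage, under a linear surjection, of the set of $c\times r$ matrices of rank less than $c$. It is empty or has codimension $r-c+1$. This codimension is at least $1$ for all $\lambda$, and at least $2$ for all but finitely many. The algebraic set therefore has dimension less than $\dim\U_\C^r$. Its projection lies in a proper algebraic subset of $\U_\C^r$, whose real points are nowhere dense in $\U^r$.
\EProof

\section{Proof of the upper bound: Theorem \ref{thm:bound}, Statement 1}

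We enlarge a nonnegative subspace of an indefinite space, a device familiar from interpolation theory \cite{BH83}. Here the enlargement must also produce controllability while adding only $\kt(\B)$ inputs.

\medskip
\noindent{\bf Proof:}
Write $n,m,k$ for $\n(\B),\m(\B),\kt(\B)$. If $k=0$, take $\B'=\B$. Assume $k\geqslant1$, and take $K$ from Lemma \ref{lem:storage}. Let the columns of $Y$ be a basis of $\ker K$. Then
\[
\widehat K:=\begin{bmatrix}K&Y\\Y^T&0\end{bmatrix}
\]
is nonsingular, of size $\nu\leqslant n+\n(\Bcont)$. Regard $\R^n$ as the span of the first $n$ coordinates of $\R^\nu$. On triples $(f,x,w)\in\R^\nu\times\R^\nu\times\R^{\mathtt w}$ consider the form
\[
[(f,x,w),(f',x',w')]:=w^T\Sigma w'-f^T\widehat Kx'-x^T\widehat Kf'.
\]
It is nondegenerate and has $\nu+\sigma_+$ positive squares. Using \eqref{eq:iso}, define
\[
\V:=\{(Ax+Bu,\;x,\;(u,Cx+Du)) : x\in\R^n,\ u\in\R^m\}.
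\]
This space has dimension $n+m$, and it is nonnegative because $K$ is a storage matrix. Put $r:=\nu-n+k$. Since $m+k\leqslant\sigma_+$, Subsection \ref{sub:indef} shows that $\U:=\V^\perp$ contains a positive definite subspace of dimension $r$.

We check the hypotheses of Lemma \ref{lem:generic} for $\Lambda(\xi)(f,x,w):=f-\xi x$. The codimension of $\Lambda(\lambda)\V_\C$ is $\nu-\rank[\,A-\lambda I\ \ B\,]$. This is at most $r$, and it equals $r-k\leqslant r-1$ unless $\lambda$ is an uncontrollable pole.

Next, every linear functional on $\C^\nu$ has the form $y^T\widehat K$. Suppose such a functional annihilates $\Lambda(\lambda)(\V+\U)_\C$. Extending the form bilinearly, we have
\[
[(-\lambda y,y,0),(f,x,w)]=-y^T\widehat K(f-\lambda x).
\]
Hence $(-\lambda y,y,0)\in\U_\C^\perp=\V_\C$. This means $y\in\C^n$, $Ay=-\lambda y$ and $Cy=0$. Observability gives $y=0$, as required.

The $r$-tuples in $\U$ with positive definite Gram matrix form a nonempty open set. Choose one that also satisfies the conclusion of Lemma \ref{lem:generic}. The resulting $\V'$ is the orthogonal direct sum of $\V$ and a positive definite space. It is therefore nonnegative, of dimension $\nu+m+k$.

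The smooth $\V'$-valued trajectories $(f,x,w)$ with $f=\der x$ form the kernel of $\Lambda(\der)$ on $\V'$. This pencil has rank $\nu$ at every $\lambda$. So the kernel is controllable and has an image representation with $m+k$ columns, whose three blocks we write as $\xi X(\xi)$, $X(\xi)$ and $M(\xi)$. Define
\[
\B':=\im M(\der)=\{w : \text{$(\der x,x,w)$ takes values in $\V'$ for some smooth $x$}\}.
\]
This behavior is controllable, and it contains $\B$ because $\V\subseteq\V'$. It has at most $m+k$ inputs, hence exactly $m+k$ by \eqref{eq:inputs}. The second description is of first order in $x$ and of order zero in $w$, so $\n(\B')\leqslant\nu$.

Finally, the Hermitian extension of the form is nonnegative on $\V'_\C$, and its value at a vector $(j\omega x,x,w)$ is $w^*\Sigma w$. Thus $M(j\omega)^*\Sigma M(j\omega)\geqslant0$, and $\B'$ is dissipative.
\EProof

\section{Examples attaining the bound}

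In this section we prove Statement 2 of Theorem \ref{thm:bound}. After a constant change of variables, the supply rate is $w_1^2+2w_2w_3-w_4^2$. Let $\pi$ be a monic polynomial of degree $n_c$ whose roots are simple and lie on the imaginary axis, and let $\chi(\xi):=\prod_{i=1}^{n-n_c}(\xi+i)$. Define $\B$ by
\begin{equation}\label{eq:example}
w_1=\pi(\der)w_2,\qquad w_3=0,\qquad\chi(\der)w_4=0.
\end{equation}
Then $\n(\B)=n$ and $\m(\B)=\kt(\B)=1$, and the uncontrollable poles are the roots of $\chi$. The controllable part is obtained by setting $w_4=0$, and has McMillan degree $n_c$. On it, $w_1$ is an input with proper transfer function and the supply rate equals $w_1^2$. So the supply per unit squared input is $1$ at infinite frequency, and positivity of this quantity is the strictness required in \cite{KBA11}.

\medskip
\noindent{\bf Lower bound.}
Let $\B'\supseteq\B$ be controllable and dissipative. By \eqref{eq:inputs} and $\sigma_+=2$, it has two inputs. Its module of polynomial vectors contains $(\pi,1,0,0)^T$, because $\B'\supseteq\Bcont$. That module is the direct sum of the multiples of this vector and the submodule of vectors with second entry zero. Hence $\B'$ has an observable image representation $M$ of the form below. With all entries evaluated at $j\omega$ in the second formula,
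\begin{equation}\label{eq:gram}
M=\begin{bmatrix}\pi&\alpha\\1&0\\0&\beta\\0&\gamma\end{bmatrix},\qquad
M^*\Sigma M=\begin{bmatrix}|\pi|^2&\bar\pi\alpha+\beta\\ \pi\bar\alpha+\bar\beta&|\alpha|^2-|\gamma|^2\end{bmatrix}\geqslant0.
\end{equation}
At a root of $\pi$ the upper left entry vanishes, so the off-diagonal entry vanishes too. Thus $\pi$ divides $\beta$. At a root $\lambda$ of $\chi$ we have $(0,0,0,1)^T\in\im M(\lambda)$, which forces $\beta(\lambda)=0$ and $\gamma(\lambda)\neq0$. Thus $\pi\chi$ divides $\beta$, and $\gamma\neq0$.

If $\beta$ were zero, the determinant of $M^*\Sigma M$ would be $-|\pi|^2|\gamma|^2$, which is negative for almost all $\omega$. So $\deg\beta\geqslant n$. Rows $1$ and $3$ of $M$ have the minor $\pi\beta$, and therefore $\n(\B')\geqslant n+n_c$.

\medskip
\noindent{\bf Attainment.}
Take $\alpha=\chi$, $\beta(\xi)=-\pi(-\xi)\chi(\xi)$ and $\gamma=1$ in \eqref{eq:gram}. Then $M^*\Sigma M=\diag(|\pi|^2,|\chi|^2-1)\geqslant0$. The image of $M(\der)$ contains $\B$, as one sees by taking $\ell=(w_2,w_4)$, and it has McMillan degree $n+n_c$. This completes the proof of Theorem \ref{thm:bound}.
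\EProof

The first two equations in \eqref{eq:example} alone define a controllable superbehavior with two inputs and $n_c$ states. The further $n$ states are due entirely to dissipativity.

\section{One-port behaviors that encode a partition}\label{sec:construction}

We now construct the data set of Theorem \ref{thm:hard}. The idea is best seen in a circuit. Open circuit conditions at $N+1$ frequencies call for $N+1$ resonant tanks in series with a unit resistor. At each of $N$ other frequencies we ask for a short circuit, and for a given admittance very close by. This calls for a sharply tuned shunt branch. Such a branch can adjust the susceptance but not the conductance. The conductance of $1+jX$ is $1/(1+X^2)$, so the reactance $X$ of the tanks is prescribed there {\em up to sign}. Two more conditions leave one linear relation among the $N$ reactances, and this relation is the partition equation. To widen the gap in degree, we repeat the data at $g$ widely separated frequency scales.

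\subsection{Parameters and orders of magnitude}

Given $c_1,\dots,c_N$, put
\begin{equation}\label{eq:sizes}
g:=(6N+6)^{\lceil2/\delta\rceil},\qquad n:=g(6N+6),\qquad d_0:=4N+2,\qquad d:=gd_0.
\end{equation}
Then $n^{1-\delta}\leqslant g/(6N+6)$, so $g>2n^{1-\delta}$. Let $L$ be $g$ plus the bit length of the instance. Define
\[
p_h:=2h+1\quad(0\leqslant h\leqslant N),\qquad\omega_i:=2i,\quad x_i:=\omega_i^2\quad(1\leqslant i\leqslant N+2),
\]
\[
P(x):=\prod_{h=0}^N(p_h^2-x),\qquad q_0(x):=\prod_{i=1}^N(x_i-x),\qquad D_i:=\prod_{1\leqslant l\leqslant N+2,\ l\neq i}(x_i-x_l).
\]
By Lagrange's formula, numbers $q(x_1),\dots,q(x_{N+2})$ are the values of a polynomial $q$ of degree at most $N$ if and only if
\begin{equation}\label{eq:divdiff}
\sum_{i=1}^{N+2}q(x_i)/D_i=0.
\end{equation}
For such a $q$ we have
\[
\frac{q(x)}{P(x)}=\sum_{h=0}^N\frac{\rho_h(q)}{p_h^2-x},\qquad\rho_h(q):=\frac{q(p_h^2)}{\prod_{l\neq h}(p_l^2-p_h^2)}.
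\]
For $q=q_0$, numerator and denominator each have $h$ negative factors, so $\rho_h(q_0)>0$. By Lagrange's formula again, we can fix $\theta=2^{-\mathrm{poly}(L)}$ so small that
\begin{equation}\label{eq:residues}
\rho_h(q)\geqslant\tfrac12\rho_h(q_0)\quad\text{for all }h
\end{equation}
whenever $|q(x_i)|\leqslant\theta c_i|D_i|$ for $i\leqslant N$ and $q(x_{N+1})=q_0(x_{N+1})$.

The remaining parameters are powers of one small number $\eta$:
\[
\eps:=\eta^4,\qquad T:=\eps^{-6},\qquad\tau\in\{-\eps^3,0,\eps^3\},
\]
where $\tau$ is chosen so that the line $\re s=\tau$ lies in $\Omega$.

From now on, $O(t)$ denotes a quantity of size at most $2^{\mathrm{poly}(L)}t$. Polynomials are measured by their coefficients. The polynomial in the exponent does not depend on the instance, on $\eta$, or on the functions being estimated. Our estimates rest on two facts.
\begin{itemize}
\item For polynomials of degree $\mathrm{poly}(L)$, the following operations have norm $O(1)$: differentiation, evaluation at a point of modulus $O(1)$, and division with remainder by a monic polynomial with coefficients $O(1)$.
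\item By Cramer's rule, a nonsingular rational matrix of bit length $\mathrm{poly}(L)$ that does not depend on $\eta$ has inverse $O(1)$. This covers $1/\theta$, $1/\rho_h(q_0)$, and interpolation at the points $\pm jp_h$, $\pm j\omega_i$, $p_h^2$ and $x_i$.
\end{itemize}
The proofs use a fixed number of such estimates. We may therefore take $\eta=2^{-\mathrm{poly}(L)}$, with one fixed polynomial, so that every term $O(\sqrt\eta)$ that occurs has size less than $1/4$.

\subsection{The data set}

For $i\leqslant N$ put
\[
X_i:=\frac{\theta c_iD_i\,\omega_i}{P(x_i)},\qquad G_i:=\frac1{1+X_i^2},\qquad y_i:=G_i-j,
\]
and for $i=N+1,N+2$ put $\zeta_i:=1+j\omega_iq_0(x_i)/P(x_i)$. To $3N+3$ {\em base frequencies} $\nu$ we assign current--voltage vectors $v(\nu)$ as follows.
\[
\begin{array}{c|c|c|l}
\text{type}&\nu&v(\nu)&\text{range}\\ \hline
\text{I}&p_h&(0,1)&0\leqslant h\leqslant N\\
\text{II}&\omega_i&(1,0)&1\leqslant i\leqslant N\\
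\text{III}&\omega_i+\eps&(y_i,1)&1\leqslant i\leqslant N\\
\text{IV}&\omega_i&(1,\zeta_i)&i=N+1,\ N+2
\end{array}
\]
For $v=(v_1,v_2)\in\C^2$ write $Q(v):=\re(v_1\bar v_2)$. Every vector in the table has $Q(v)\geqslant0$. We add a little loss by means of
\begin{equation}\label{eq:loss}
E:=\begin{bmatrix}1&\eta\\\eta&1\end{bmatrix},\qquad\text{for which}\qquad Q(Ev)=(1+\eta^2)Q(v)+\eta\|v\|^2.
\end{equation}
For each base frequency $\nu$, with $v=v(\nu)$, and each $l=0,\dots,g-1$, the data set contains the pair
\begin{equation}\label{eq:data}
\lambda=\tau+jT^l\nu,\qquad z=\frac{\eta v_1+v_2}{v_1+\eta v_2}
\end{equation}
and its conjugate. Thus $(1,z)$ is parallel to $Ev$. There are $n$ nodes, at mutual distances at least $\eps$. All numbers have bit length $\mathrm{poly}(L)$ and are computable in polynomial time.

\subsection{Recovering a partition}

The next lemma extracts the signs from an approximate solution at a single scale.

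\begin{lemma}\label{lem:signs}
Let $F=(a,b)$ be a polynomial vector of degree at most $d_0$ whose largest coefficient has norm $1$. Suppose that
\begin{align}
\det[\,F(j\nu)\ \ v(\nu)\,]&=O(\eps^3)&&\text{for every base frequency }\nu,\label{eq:H1}\\
Q(F(j\omega))&\geqslant-\eta\|F(j\omega)\|^2-O(\eps^3)&&\text{for }\tfrac12\leqslant\omega\leqslant2N+5.\label{eq:H2}
\end{align}
Then the instance of {\sc Partition} is solvable.
\end{lemma}

\noindent{\bf Proof:}
{\bf Step 1: the close pairs.} Fix $i\leqslant N$, and put $\alpha:=a'(j\omega_i)$ and $\beta:=b'(j\omega_i)$. Condition \eqref{eq:H1} for types II and III, together with Taylor's formula, gives for $-1\leqslant u\leqslant1$
\begin{align*}
b(j\omega_i+j\eps u)&=j\eps u\beta+O(\eps^2),\\
a(j\omega_i+j\eps u)&=j\eps\,(y_i\beta+(u-1)\alpha)+O(\eps^2).
\end{align*}
In particular $F=O(\eps)$ at these points. Substituting in \eqref{eq:H2} and dividing by $\eps^2$, we get
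\[
u\,\big(G_i|\beta|^2-\re(\alpha\bar\beta)\big)\geqslant-O(u^2+\eta).
\]
The choices $u=\pm\sqrt\eta$ yield
\begin{equation}\label{eq:pair}
G_i|\beta|^2=\re(\alpha\bar\beta)+O(\sqrt\eta).
\end{equation}

Divide $F$ by $W(\xi):=\prod_{i=1}^N(\xi^2+\omega_i^2)$. The remainder has degree less than $2N$ and is $O(\eps)$ at the $2N$ roots of $W$. Hence
\begin{equation}\label{eq:quotient}
F=WF_0+O(\eps),\qquad F_0=(a_0,b_0)=O(1),\qquad\deg F_0\leqslant2N+2.
\end{equation}
We have $(\alpha,\beta)=W'(j\omega_i)F_0(j\omega_i)+O(\eps)$ and $|W'(j\omega_i)|\geqslant1$. So \eqref{eq:pair} becomes
\begin{equation}\label{eq:conductance}
G_i|b_0(j\omega_i)|^2=Q(F_0(j\omega_i))+O(\sqrt\eta)\qquad(i\leqslant N).
\end{equation}

\noindent{\bf Step 2: the remaining conditions.} Type I gives $a_0(\pm jp_h)=O(\eps)$ for all $h$. By the degree bound in \eqref{eq:quotient},
\[
a_0(\xi)=\gamma P(-\xi^2)+O(\eps)
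\]
for a real $\gamma=O(1)$. Type IV then gives
\begin{equation}\label{eq:test}
b_0(j\omega_i)=\gamma\,\big(P(x_i)+j\omega_iq_0(x_i)\big)+O(\eps)\qquad(i=N+1,N+2).
\end{equation}
By \eqref{eq:conductance} and \eqref{eq:test}, $|b_0|^2=O(|\gamma|+\sqrt\eta)$ at all $2N+4$ points $\pm j\omega_i$. These points determine $b_0$. Therefore the squares of the coefficients of $b_0$, of $a_0$, and hence of $F$, are $O(|\gamma|+\sqrt\eta)$. The normalization of $F$ now implies $1/\gamma=O(1)$. Dividing $F$ by $\gamma$ preserves all the estimates, so we may assume $\gamma=1$.

\medskip
\noindent{\bf Step 3: the resistance is nearly constant.} Write
\[
b_0(j\omega)=e(\omega^2)+j\omega\,q(\omega^2),\qquad\deg e\leqslant N+1,\quad\deg q\leqslant N.
\]
At $\omega=p_h\pm\sqrt\eta$ we have $|W(j\omega)|\geqslant1$, and \eqref{eq:H2} gives $P(\omega^2)e(\omega^2)\geqslant-O(\eta)$. At the same points,
\[
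P(\omega^2)e(\omega^2)=\pm2\sqrt\eta\;p_hP'(p_h^2)\,e(p_h^2)+O(\eta).
\]
As $P'(p_h^2)$ is a nonzero integer, $e(p_h^2)=O(\sqrt\eta)$. Also $e(x_{N+1})=P(x_{N+1})+O(\eps)$ by \eqref{eq:test}. Thus $e-P$ is $O(\sqrt\eta)$ at $N+2$ points, and so $e=P+O(\sqrt\eta)$.

\medskip
\noindent{\bf Step 4: the signs.} Equation \eqref{eq:conductance} now reads
\[
G_i\big(P(x_i)^2+x_iq(x_i)^2\big)=P(x_i)^2+O(\sqrt\eta),
\]
that is, $q(x_i)^2=(\theta c_iD_i)^2+O(\sqrt\eta)$. Since $1/\theta=O(1)$, there are signs $\sigma_i$ with
\[
q(x_i)=\sigma_i\theta c_iD_i+O(\sqrt\eta)\qquad(i\leqslant N).
\]
By \eqref{eq:test}, $q-q_0$ is $O(\eps)$ at $x_{N+1}$ and $x_{N+2}$, while $q_0(x_i)=0$ for $i\leqslant N$. Applying \eqref{eq:divdiff} to $q-q_0$ and dividing by $\theta$ gives $\sum_i\sigma_ic_i=O(\sqrt\eta)$. The left side is an integer, so it is zero.
\EProof

\section{Proof of the hardness result: Theorem \ref{thm:hard}}

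We use the data set \eqref{eq:data} and the integer $d$ of \eqref{eq:sizes}.

\medskip
\noindent{\bf Statement 1:}
By \eqref{eq:loss}, each value satisfies $\re z\geqslant\eta/2$ and $\re(1/z)\geqslant\eta/2$, so $|z|\leqslant2/\eta$. Suppose first that $\tau=\eps^3$. The Pick matrix, with entries $(z_i+\bar z_h)/(\lambda_i+\bar\lambda_h)$, has diagonal entries at least $\eta/(2\eps^3)$ and other entries of modulus at most $4/(\eta\eps)$. It is strictly diagonally dominant, hence positive definite. For conjugate-symmetric data in the open right half plane, a positive definite Pick matrix guarantees a positive real interpolant $Z$ \cite{YS67}. For the other two values of $\tau$, take $Z(s+\eps^3-\tau)$.

\medskip
\noindent{\bf Statement 2:}
Suppose $\sum_i\sigma_ic_i=0$. By \eqref{eq:divdiff} there is a polynomial $q$ of degree at most $N$ with $q(x_i)=\sigma_i\theta c_iD_i$ for $i\leqslant N$ and $q(x_i)=q_0(x_i)$ for $i=N+1,N+2$. By \eqref{eq:residues}, the numbers $\rho_h:=\rho_h(q)$ are positive, and $\rho_h$ and $1/\rho_h$ are $O(1)$. Define
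\[
Z_0(s):=1+\frac{s\,q(-s^2)}{P(-s^2)}=1+\sum_{h=0}^N\frac{\rho_h}2\Big(\frac1{s-jp_h}+\frac1{s+jp_h}\Big).
\]
Then $Z_0(j\omega_i)=\zeta_i$ for $i=N+1,N+2$. For $i\leqslant N$ put $\zeta_i:=Z_0(j\omega_i)=1+j\sigma_iX_i$. A direct calculation gives
\begin{equation}\label{eq:ti}
1/\zeta_i-y_i=jt_i,\qquad t_i:=1-\sigma_iX_iG_i\in[\tfrac12,\tfrac32].
\end{equation}

\noindent{\em Exact interpolation.} For each $l=0,\dots,g-1$ we introduce unknowns $\alpha_{l1},\dots,\alpha_{lN}\in\C$ and an unknown real polynomial $r_l$ in the span of $s,s^2,s^3,s^4$. Put
\[
\phi_l(s):=\sum_{i=1}^N\Big(\frac{\eps\alpha_{li}}{s-j\omega_i}+\frac{\eps\bar\alpha_{li}}{s+j\omega_i}\Big),\qquad
\psi_l(s):=Z_0(s)-1+\frac{r_l(s)}{P(-s^2)},
\]
and define the rational vector $F=(a,b)$ by
\[
a(s):=1+\sum_l\phi_l(s/T^l),\qquad b(s):=1+\sum_l\psi_l(s/T^l).
\]
Since $N\geqslant2$, each $\psi_l$ vanishes at $0$ and at $\infty$. Hence, when the unknowns are $O(1)$,
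\begin{equation}\label{eq:far}
\phi_l(s),\ \psi_l(s)=O(\eps)\qquad\text{if }|s|\leqslant T^{-1/2}\text{ or }|s|\geqslant T^{1/2}.
\end{equation}

For every $l$ we require $a=y_ib$ at $jT^l(\omega_i+\eps)$ for $i\leqslant N$, and $b=\zeta_ia$ at $jT^l\omega_i$ for $i=N+1,N+2$. This is a square system of $g(2N+4)$ real linear equations. By \eqref{eq:far}, its coefficients and right hand sides differ by $O(\eps)$ from those of the system
\begin{align*}
1-j\alpha_{li}&=y_i\big(\zeta_i+r_l(j\omega_i)/P(x_i)\big)&&(i\leqslant N),\\
r_l(j\omega_i)/P(x_i)&=0&&(i=N+1,N+2).
\end{align*}
The latter system is rational and does not involve $\eta$. It has exactly one solution. Indeed, the second line gives four roots of $r_l(s)/s$, which has degree at most $3$, so $r_l=0$. The first line and \eqref{eq:ti} then give $\alpha_{li}=t_i\zeta_i$. Its matrix thus has inverse $O(1)$, and the original system has a solution with
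\[
\alpha_{li}=t_i\zeta_i+O(\eps),\qquad r_l=O(\eps).
\]
Fix this solution.

\medskip
\noindent{\em Positivity.} Let $s$ satisfy $\re s\geqslant-\eps^3$ and not be a pole of $F$. We claim that there is $F_*\in\C^2$ with
\begin{equation}\label{eq:model}
\|F_*\|\geqslant1,\qquad F(s)=F_*+O(\eta^2)\|F_*\|,\qquad Q(F_*)\geqslant-O(\eta^2)\|F_*\|^2.
\end{equation}
At most one $l$ satisfies $T^{-1/2}<|s/T^l|<T^{1/2}$. Take this $l$, or $l=0$ if there is none, and put $s':=s/T^l$. Then $\re s'\geqslant-\eps^3$, and by \eqref{eq:far} the other scales contribute $O(\eps)$ to $F(s)$. There are two cases.

Suppose $s'$ is at distance at least $\eta^2$ from all $\pm j\omega_i$ with $i\leqslant N$. Take $F_*:=(1,Z_0(s'))$, and let $1/\mu$ be the distance from $s'$ to the nearest pole of $Z_0$. All other poles are at distance at least $1$, and $1/\rho_h=O(1)$, so $\mu=O(\|F_*\|)$. Expanding $r_l(s)/P(-s^2)$ in partial fractions, we find
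\[
a(s)=1+O(\eta^2),\qquad b(s)=Z_0(s')+O(\eps(1+\mu)).
\]
Moreover $\re\,(s'\mp jp_h)^{-1}=|s'\mp jp_h|^{-2}\re s'\geqslant-\eps^3\mu^2$. Thus $Q(F_*)=\re Z_0(s')\geqslant-O(\eps^3\mu^2)$, and \eqref{eq:model} holds.

Otherwise, by conjugate symmetry, we may assume $|s'-j\omega_i|<\eta^2$ for some $i\leqslant N$. Put $u:=\eps/(s'-j\omega_i)$, so that $\re u\geqslant-\eps^2|u|^2$. Take $F_*:=(1+t_i\zeta_iu,\ \zeta_i)$. Then $\|F_*\|\geqslant|\zeta_i|\geqslant1$ and $u=O(\|F_*\|)$. Further,
\[
a(s)=1+t_i\zeta_iu+O(\eps(1+|u|)),\qquad b(s)=\zeta_i+O(\eta^2),
\]
and $Q(F_*)=1+t_i|\zeta_i|^2\re u\geqslant-O(\eps^2|u|^2)$ because $t_i>0$. Again \eqref{eq:model} holds.

It follows from \eqref{eq:model} that $F(s)\neq0$ and
\[
Q(F(s))\geqslant-O(\eta^2)\|F(s)\|^2\geqslant-\tfrac\eta4\|F(s)\|^2.
\]
By \eqref{eq:loss}, $Q(EF(s))\geqslant\frac\eta2\|F(s)\|^2$. Therefore
\[
Z:=\frac{\eta a+b}{a+\eta b}
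\]
satisfies $\re Z\geqslant\eta/4$ and $\re(1/Z)\geqslant\eta/4$ at all these $s$. In particular $|Z|\leqslant4/\eta$, and the bounds extend by continuity to the whole half plane $\re s\geqslant-\eps^3$.

The functions $a$ and $b$ are proper, with a common denominator of degree $g(4N+2)=d$. So $\deg Z\leqslant d$. At $jT^lp_h$ only $b$ has a pole, so $Z=1/\eta$ there. At $jT^l\omega_i$ with $i\leqslant N$ only $a$ has a pole, so $Z=\eta$ there. These are the values in \eqref{eq:data} for types I and II. For types III and IV, the vector $F(jT^l\nu)$ is nonzero and parallel to $v(\nu)$ by construction. Hence $Z(s-\tau)$ is a strictly positive real interpolant of degree at most $d$.

\medskip
\noindent{\bf Statement 3:}
Since $g>2n^{1-\delta}$, it suffices to show that $\dd(\B)<d+g=g(d_0+1)$ implies that the instance is solvable. Let $M$ be an observable image representation of a controllable dissipative superbehavior, with $\deg M<g(d_0+1)$. Put $H:=E^{-1}M=\sum_iH_i\xi^i$. By \eqref{eq:loss} and \eqref{eq:data},
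\begin{equation}\label{eq:H}
Q(H(j\omega))\geqslant-\eta\|H(j\omega)\|^2,\qquad\det[\,H(\tau+jT^l\nu)\ \ v(\nu)\,]=0
\end{equation}
for all real $\omega$, all $l<g$ and all base frequencies $\nu$.

We find a scale at which few coefficients of $H$ matter, by the usual Newton polygon argument. For $l=0,\dots,g$, let $i_l$ be the largest index $i$ that maximizes $\|H_i\|T^{(l-1/2)i}$. Then
\[
0\leqslant i_0\leqslant i_1\leqslant\dots\leqslant i_g<g(d_0+1),
\]
so $i_{l+1}-i_l\leqslant d_0$ for some $l<g$. Fix this $l$. The definitions of $i_l$ and $i_{l+1}$ give
\begin{align*}
\|H_i\|T^{li}&\leqslant T^{-1/2}\,\|H_{i_l}\|T^{li_l}&&\text{for }i<i_l,\\
\|H_i\|T^{li}&\leqslant T^{-1/2}\,\|H_{i_{l+1}}\|T^{li_{l+1}}&&\text{for }i>i_{l+1}.
\end{align*}
Let $\widetilde H(\xi)$ be the positive multiple of $H(T^l\xi)$ whose largest coefficient has norm $1$. As $T^{-1/2}=\eps^3$, we obtain
\[
\widetilde H(\xi)=\xi^{i_l}F(\xi)+O(\eps^3),
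\]
where $F$ is a polynomial vector of degree at most $d_0$ whose largest coefficient has norm $1$.

The degree of $\widetilde H$ is $\mathrm{poly}(L)$. So for $\frac12\leqslant\omega\leqslant2N+5$ we have $\omega^{\pm i_l}=O(1)$ and $\widetilde H(\tau T^{-l}+j\omega)=\widetilde H(j\omega)+O(\eps^3)$. Hence \eqref{eq:H} implies \eqref{eq:H1} and \eqref{eq:H2} for $F$, and Lemma \ref{lem:signs} shows that the instance is solvable.

Finally, an estimate of $\dd(\B)$ with error at most $n^{1-\delta}$ is at most $d+n^{1-\delta}$ exactly when the instance is solvable. This completes the proof of Theorem \ref{thm:hard}.
\EProof

\section{RLC realizability}

Statement 2 of Theorem \ref{thm:hard} produces a strictly positive real function. Statement 3 excludes all low degree interpolants with nonnegative real part on the axis, stable or not. The theorem therefore applies to every class of interpolants between these two, and in particular to the impedances of passive networks.

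Consider one-ports made of resistors, inductors, capacitors and ideal transformers. The impedance of such a network is positive real, and its degree is at most the number of inductors and capacitors. Conversely, a positive real function of degree $d$ is the impedance of such a network with $d$ inductors and capacitors in total \cite{Bru31,AV73}. This gives the following consequence.

\begin{corollary}
Fix $0<\delta<1$. For data sets with $n$ nodes that have a positive real interpolant, each of the following numbers is NP-hard to compute within an additive error $n^{1-\delta}$.
\begin{enumerate}
\item The least degree of a positive real interpolant.
\item The least number of inductors and capacitors in a passive one-port, ideal transformers allowed, whose impedance is an interpolant.
\end{enumerate}
This holds when all nodes lie in the open right half plane, when all lie on the imaginary axis, and when all lie in the open left half plane.
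\end{corollary}

Nodes in the right half plane give the scalar Nevanlinna--Pick problem of \cite{YS67,Geo87,BGL01}. Nodes on the axis prescribe samples of the frequency response. Nodes in the left half plane prescribe decaying transients.

\section{Concluding remarks}

The least number of inputs of a controllable superbehavior, found in \cite{KBA11}, remains attainable under dissipativity whenever a dissipative embedding exists. The number of states behaves differently. Its worst case is exactly $\n(\B)+\n(\Bcont)$ for uncontrollable $\B$, and its value for a given behavior is NP-hard to compute. Neither conclusion is affected by assuming unmixed poles and strict dissipativity at infinity.

The hardness proved here is NP-hardness in the ordinary sense. The data have polynomially many bits, some nodes are exponentially close to one another, and all are on or exponentially close to the imaginary axis. We have not settled the complexity for well separated nodes, nor whether the approximation factor $2$ for one-ports can be lowered.

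\end{document}
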